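\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\eps{\epsilon}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\hR{\widehat{\mathcal{R}}}

\title{Spectrally-normalized margin bounds around a random initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin bound of Bartlett, Foster, and Telgarsky measures the weight matrices $A_i$ of a network against reference matrices $M_i$, but still scales with the product of the spectral norms $\|A_i\|_\sigma$. If the reference is the usual Gaussian initialization of a ReLU network, this product is exponential in the depth before training begins. This paper shows that the factor for each hidden layer can then be replaced by $\sqrt{1+\|A_i-M_i\|_\sigma^2}$. At width $W$ and depth $L$, the new bound holds uniformly over a $(2,1)$-norm ball of radius $\sqrt W/\mathrm{poly}(L,\ln W)$, which reaches far outside the lazy regime, and the width need only be polylogarithmic in the sample size. Lower bounds show that the new product has the optimal exponential rate in the depth, and that the power of $W$ in the radius cannot be raised.
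\end{abstract}

\section{Overview}

A freshly initialized network has seen no data, so a generalization bound ought to charge little for it. The spectrally-normalized margin bound of \citet{bft} seems built for this purpose: it compares each weight matrix $A_i$ to a reference matrix $M_i$, and the initialization is the obvious reference. However, the reference enters only through a correction factor. The leading factor is the product of the spectral norms of the weights themselves, and a square matrix initialized as in \citet{he} has spectral norm close to $2\sqrt2$. Twenty untrained layers cost a factor of $10^9$. What should this product be when the reference matrices are random?

On a \emph{typical} direction, an initialized layer has gain $1$, since the matrix doubles the squared length and the ReLU halves it. One might therefore hope for the factor $1+\|A_i-M_i\|_\sigma$. The obstacle is that the weights are chosen after the initialization has been seen. They can change which neurons are active, and they can try to steer signals into the atypical directions that the random matrices amplify.

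The way past this obstacle is already in the bound. Its correction factor measures $A_i-M_i$ in the $(2,1)$ norm, the sum of the lengths of the rows. An update of moderate $(2,1)$ norm can be very large, but its output is concentrated on a small fraction of the neurons. Such updates turn out to have too few options to find the atypical directions. Their output is also nearly orthogonal to that of the random matrix, which is spread over all neurons. The two gains consequently combine as in Pythagoras' theorem, and the correct factor is smaller than the one hoped for above: it is $\sqrt{1+\|A_i-M_i\|_\sigma^2}$.

\subsection{Contributions}

This work proves the preceding claim and shows that it is sharp.
\begin{itemize}
\item Theorem~\ref{thm:main} is a multiclass margin bound which \textbf{(a)} has no exponential factor coming from the initialization; \textbf{(b)} depends on the trained network only through its margins and matrix norms; \textbf{(c)} allows updates whose spectral norms grow with the width; \textbf{(d)} has rate $n^{-1/2}$ at width polylogarithmic in $n$. The same product bounds the true Lipschitz constant of the network when the input dimension is small relative to the width (Theorem~\ref{thm:lip}).
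\item Section~\ref{sec:lower} shows that the product is \textbf{(a)} attained by the Lipschitz constant up to an absolute constant, and \textbf{(b)} necessary in the margin bound up to logarithms and a polynomial in the depth. It also shows that \textbf{(c)} the margin bound becomes false once the radius is slightly larger than $\sqrt W$.
\end{itemize}

The notation follows \citet{bft}. Let $\sigma$ be the coordinate-wise ReLU, and let $L\ge2$ and $W\ge3$. Weights $\cA=(A_1,\dots,A_L)$, where $A_1\in\R^{W\times d}$, $A_L\in\R^{k\times W}$, and the others are $W\times W$, define
\[
h_0(x):=x,\qquad h_i(x):=\sigma(A_ih_{i-1}(x))\quad(i<L),\qquad F_\cA(x):=A_Lh_{L-1}(x).
\]
The norm $\|\cdot\|_2$ is entry-wise, $\|\cdot\|_\sigma$ is the spectral norm, and $\|A^\top\|_{2,1}$ is the sum of the $l_2$ norms of the rows of $A$. The matrix $X$ has the $n$ sample inputs as its rows. The \emph{margin} of $f$ on $(x,y)$ is $f(x)_y-\max_{j\ne y}f(x)_j$, and $\hR_\gamma(f)$ is the fraction of the sample with margin at most $\gamma$.

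The hidden references $M_1,\dots,M_{L-1}$ have independent $N(0,2/W)$ entries. The output layer is measured against $M_L:=0$, however it was initialized. Set
\[
\Delta_i:=A_i-M_i,\qquad \kappa_i:=\sqrt{1+\|\Delta_i\|_\sigma^2}\quad(i<L),\qquad \kappa_L:=\|A_L\|_\sigma,
\]
and, for $A_L\neq0$, define the \emph{centered spectral complexity}
\begin{equation}\label{eq:R}
\bar R_\cA:=\Bigg(\prod_{i=1}^L\kappa_i\Bigg)\Bigg(\sum_{i=1}^L\frac{\|\Delta_i^\top\|_{2,1}^{2/3}}{\kappa_i^{2/3}}\Bigg)^{3/2}.
\end{equation}
The original spectral complexity $R_\cA$ is the same expression with $\|A_i\|_\sigma$ in place of $\kappa_i$. Lastly, let $C_0$ be a sufficiently large absolute constant, and put
\[
\lambda:=C_0L\ln W,\qquad \beta:=\sqrt W/\lambda^6.
\]
Call $\cA$ \emph{admissible} if $\|\Delta_i^\top\|_{2,1}\le\beta$ for every $i<L$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and suppose $W\ge\lambda^3\ln(4n/\delta)$. Fix a distribution on $\R^d\times\{1,\dots,k\}$, and draw $n$ iid examples from it, independently of the reference matrices. With probability at least $1-\delta$ over the sample and the references, all admissible $\cA$ with $A_L\ne0$ and all $\gamma>0$ satisfy
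\[
\Pr\Big[\arg\max_jF_\cA(x)_j\ne y\Big]\le\hR_\gamma(F_\cA)+\widetilde{\mathcal O}\Bigg(\frac{\|X\|_2\bar R_\cA}{\gamma n}+\sqrt{\frac{L+\ln(1/\delta)}{n}}\Bigg).
\]
\end{theorem}

The hidden logarithms are written out in \eqref{eq:explicit}. The additive term of order $\sqrt{L/n}$ comes from a union bound over the norms, and also occurs in the explicit form of the original bound \citep[Lemma A.9]{bft}.

Section~\ref{sec:cases} compares the two complexities on examples. Section~\ref{sec:analysis} outlines the proof, states the lower bounds, and discusses earlier work. Section~\ref{sec:open} lists open problems, and the appendix contains the complete proofs.

\section{Case studies}\label{sec:cases}

The following comparisons are calculations for wide networks. Updates of constant size are admissible once $W$ exceeds roughly $L^{12}$, so no numerical claim is made about networks of practical width.

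\textbf{The original product is never small.}\quad
An admissible update cannot cancel the initialization. At most $\beta\sqrt W=W/\lambda^6$ rows of $\Delta_i$ are longer than $W^{-1/2}$, and the other rows form a matrix of $l_2$ norm at most $\lambda^{-3}$. Thus $A_i$ differs from $M_i$ by a matrix of rank $o(W)$ plus a matrix of norm $o(1)$. By the quarter-circle law, each square layer has $\|A_i\|_\sigma\ge2\sqrt2-o(1)$ throughout the admissible region, with probability tending to one as $W\to\infty$. In comparison, $\kappa_i<2\sqrt2$ whenever $\|\Delta_i\|_\sigma<\sqrt7$.

\textbf{Bounded total movement.}\quad
If only the output layer is trained, then $\bar R_\cA=\|A_L^\top\|_{2,1}$ at every depth. More generally,
\[
\sum_{i<L}\|\Delta_i\|_\sigma^2\le r^2\qquad\text{implies}\qquad\prod_{i<L}\kappa_i\le e^{r^2/2}.
\]
Every layer can therefore move by $L^{-1/2}$ while the product stays below $\sqrt e$. The factors $1+\|\Delta_i\|_\sigma$ would instead give roughly $e^{\sqrt L}$.

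\textbf{A few neurons move far.}\quad
Suppose a bounded number of rows change in each layer, with $\|\Delta_i\|_\sigma=1/2$. This movement is comparable to the length of an initial row, and does not vanish as the width grows. The cost per layer is $1.12$ in $\bar R_\cA$, against about $2.83$ or more in $R_\cA$.

\textbf{Planted networks.}\quad
Take any network $\cB=(B_1,\dots,B_L)$ with unit spectral norms, and pad it with zeros to width $W\ge d$. Set $A_i:=M_i+tB_i$ for $i<L$, and $A_L:=t^{1-L}B_L$. For fixed $t$ this is admissible at large width. On the likely event that all $\|M_i\|_\sigma\le4$,
\[
\|F_\cA(x)-F_\cB(x)\|_2\le\big((1+4/t)^{L-1}-1\big)\|x\|_2,\qquad \bar R_\cA\le(1+t^{-2})^{L/2}R_\cB,
\]
where $R_\cB$ uses zero references. Taking $t\gg L$ shows that the admissible region contains an approximate copy of every fixed ReLU network of depth $L$, at essentially its original complexity.

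\section{Analysis of the bound}\label{sec:analysis}

This section reduces Theorem~\ref{thm:main} to a covering estimate, explains how the estimate is proved, and then turns to lower bounds and related work. Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{From covers to multiclass margins}

Write $\cN(U,\eps,\|\cdot\|)$ for the least size of a subset of $U$ which comes within $\eps$ of every point of $U$. For a class $\cF$ of maps $\R^d\to\R^k$, let $\cF_{|X}$ be the set of its $k\times n$ output matrices on the sample. The following reduction is taken from earlier work.

\begin{lemma}[{\citealp[Lemmas 3.1, A.3, and A.5]{bft}}]\label{lem:margin}
Fix $\gamma>0$ and a class $\cF$ containing the zero map. With probability at least $1-\delta$ over the sample, the following holds. If $Q\geq0$ satisfies $\ln\cN(\cF_{|X},\eps,\|\cdot\|_2)\le Q^2/\eps^2$ for all $\eps>0$, then every $f\in\cF$ has
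\[
\Pr\Big[\arg\max_jf(x)_j\ne y\Big]\le\hR_\gamma(f)+\frac8n+\frac{48Q\ln n}{\gamma n}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.
\]
\end{lemma}

This is the empirical Rademacher bound for the ramp loss, which is $(2/\gamma)$-Lipschitz in the output, followed by Dudley's integral from $n^{-1/2}$ to $n^{1/2}$. The number $Q$ may depend on the sample. Consequently, the initialization only has to behave well at the $n$ sample points.

\subsection{Lipschitz and covering number upper bounds}

The \emph{gates} of a network at an input are the diagonal $0/1$ matrices that record its active neurons. The proof has three steps. \textbf{(I)} The gates of all admissible networks are shown to lie in one small family. \textbf{(II)} For gates in this family, signals are shown to grow at most like $\prod_i\kappa_i$. \textbf{(III)} Each layer is covered in a seminorm adapted to the initialization.

Step \textbf{(I)} starts from the inequality
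\begin{equation}\label{eq:l1}
\|\Delta_iv\|_1\le\|\Delta_i^\top\|_{2,1}\|v\|_2.
\end{equation}
It implies that the vector which an update adds to a layer can be rounded, after normalization, to a sparse vector from a fixed list. Feeding such vectors into the \emph{initial} network produces a finite tree of trajectories, along each of which the next matrix is fresh randomness. Every admissible network follows one of these trajectories closely, although it may be far from the trajectory at initialization.

Step \textbf{(II)} uses the fact that a unit vector $v$ chosen before $M_i$, a sparse vector $w$, and a gate $D_i$ from the family satisfy
\[
\|D_i(M_iv+w)\|_2^2\le(1+\|w\|_2^2)(1+\text{error}).
\]
A martingale bound shows that the errors have bounded sum over all layers, with enough probability to cover every choice made from the lists. One consequence is the following.

\begin{theorem}\label{thm:lip}
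Fix a subspace $V\subseteq\R^d$ with $1\le\dim V\le W/\lambda^3$. With probability at least $1-e^{-W/\lambda^3}$, every admissible $\cA$ satisfies
\[
\|F_\cA(x)-F_\cA(x')\|_2\le600\Big(\prod_{i=1}^L\kappa_i\Big)\|x-x'\|_2\qquad\text{for all }x,x'\in V.
\]
\end{theorem}

Step \textbf{(III)} needs more than this. When $n$ is much larger than $W$, the errors of a fine cover are neither sparse nor confined to a small subspace. The remedy is to measure an error by how much the later \emph{initial} layers can amplify it. On a random signed sum of coordinate vectors, this seminorm is no larger than a constant times the $l_2$ norm, and such sums are exactly the errors that arise in Maurey's sampling argument.

\begin{lemma}\label{lem:geometry}
Fix $x\in\R^d$, and suppose $W\ge\lambda^3$. With probability at least $1-e^{-W/\lambda^3}$ there are seminorms $|\cdot|_1,\dots,|\cdot|_{L-1}$ on $\R^W$, depending only on $x$ and the references, with the following properties.
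\begin{enumerate}
\item[(a)] If admissible $\cA$ and $\cA'$ differ only in layer $i<L$, then
\[
\|F_\cA(x)-F_{\cA'}(x)\|_2\le200\Big(\prod_{j=i+1}^L\kappa_j\Big)\big|(A_i-A_i')h_{i-1}(x)\big|_i.
\]
\item[(b)] For any finite list of reals $c_\nu$ and coordinates $l_\nu$, with repetitions allowed, and independent uniform signs $\varepsilon_\nu$,
\[
\E\Big|\sum_\nu\varepsilon_\nu c_\nu e_{l_\nu}\Big|_i^2\le30^2\sum_\nu c_\nu^2.
\]
\item[(c)] Every admissible $\cA$ has $\|h_i(x)\|_2\le600\|x\|_2\prod_{j\le i}\kappa_j$ for all $i<L$.
\end{enumerate}
\end{lemma}

Covering one layer at a time in these seminorms gives the required estimate. It places no restriction on the input dimension.

\begin{theorem}\label{thm:cover}
Fix $X\in\R^{n\times d}$, and suppose $W\ge\lambda^3$. With probability at least $1-ne^{-W/\lambda^3}$, the following holds for all positive $(g_i,b_i)_{i\le L}$ such that $g_i\ge1$ and $b_i\le\beta$ when $i<L$. The class
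\[
\cF:=\big\{F_\cA:\ \kappa_i\le g_i\text{ and }\|\Delta_i^\top\|_{2,1}\le b_i\text{ for all }i\le L\big\}
\]
satisfies, for every $\eps>0$,
\[
\ln\cN(\cF_{|X},\eps,\|\cdot\|_2)\le\frac{C\|X\|_2^2\ln(dkW)}{\eps^2}\Big(\prod_{i=1}^Lg_i^2\Big)\Bigg(\sum_{i=1}^L\Big(\frac{b_i}{g_i}\Big)^{2/3}\Bigg)^3.
\]
\end{theorem}

Theorem~\ref{thm:main} now follows from Lemma~\ref{lem:margin} and a union bound over a grid of values $(g_i,b_i)$.

\subsection{Lower bounds}\label{sec:lower}

Changing one neuron per layer is enough to attain the product.

\begin{theorem}\label{thm:lower}
Let $s_1,\dots,s_{L-1}\ge0$ and $G:=\prod_{i<L}\sqrt{1+s_i^2}$. Consider networks in which $1/2\le\|A_L\|_\sigma\le1$, and each hidden $\Delta_i$ is supported on one row and has norm $s_i$.
\begin{enumerate}
\item[(a)] Fix a unit vector $x$, and suppose $W\ge\lambda^3$. With probability at least $1-e^{-W/\lambda^3}$, one of these networks has $\|F_\cA(x)-F_\cA(0)\|_2\ge G/\sqrt2$.
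\item[(b)] Suppose $N\ge G^2$, $d=N+2$, $k=2$, and $W\ge CN^2L^5$. There are $N$ points of norm at most $2$, depending only on $N$ and $L$, with the following property. With probability at least $1-e^{-N}$, every labelling of the points is realized by one of these networks with all margins larger than $G/(100L\sqrt N)$.
\end{enumerate}
\end{theorem}

These networks are admissible when $\beta\ge\max_is_i$. Part (a) therefore shows that Theorem~\ref{thm:lip} is sharp up to its constant.

To interpret part (b), sample $N/2$ times from the uniform distribution on the points, with all labels equal. One of the networks classifies the sampled points correctly with the stated margin and gets all other points wrong, so its test error is at least $1/2$. Its correction factor in \eqref{eq:R} is $\mathcal O(L^{3/2})$. Hence, once $N\gg L\ln W$, the product in Theorem~\ref{thm:main} cannot be reduced by more than a polynomial in $L$ and $\ln W$. For a constant $s_i=s$, all the conditions can be met with $\ln W=\mathcal O(L)$, so the rate $\sqrt{1+s^2}$ per layer is optimal. No optimality is claimed for the correction factor.

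The restriction to admissible networks is also needed, and its dependence on the width is right.

\begin{proposition}\label{prop:radius}
Let $L$ be sufficiently large, and let $L^{10}\le W\le e^{\sqrt L}$. If $\beta$ is replaced by $6\sqrt{LW}$, then the bound \eqref{eq:explicit} fails for $n=L^2$, $\delta=1/2$, and some distribution.
\end{proposition}

\subsection{Related work}

The form of \eqref{eq:R}, the use of reference matrices, and the layer-by-layer cover are due to \citet{bft}, whose matrix covering builds on Maurey's method \citep{pisier} and on \citet{zhang}. That paper asks whether other layer norms can improve the bound, and whether an averaged Lipschitz constant can replace the worst-case one. Theorem~\ref{thm:main} does both in the case of Gaussian references. Later norm-based bounds for general networks retain a product of norms of the full weight matrices \citep{nbs,grs,shamir}. Work specifically on distance from a reference includes the bound of \citet{nka} for randomly initialized linear networks, which is exponential in the depth, and the fixed-depth bounds of \citet{dg} and \citet{ms}. Their emphasis is the dependence on width.

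The closest work in technique is that of \citet{als}. They show that, within spectral distance $1/\mathrm{poly}(L,\ln W)$ of the initialization, few gates change and gated products of the layers have norm polynomial in $L$. The method below for counting changed gates, and the passage from sparse vectors to all vectors, follow their analysis. Generalization bounds with polynomial depth dependence were then obtained in this lazy regime \citep{cg,cczg,llgy}. Those bounds exploit linearization, and can be much smaller than Theorem~\ref{thm:main} where they apply. They do not cover updates of constant size. The new ingredients here are the tree of trajectories, which replaces the single trajectory at initialization, and the growth law $\prod_i\kappa_i$. Lipschitz constants of untrained random networks are estimated by \citet{geuchen} and \citet{dirksen}, whereas Theorem~\ref{thm:lip} is uniform over large updates chosen with knowledge of the initialization.

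A different way to avoid the product is to measure the stability of the trained network on the data, through noise sensitivity, Jacobians, or all-layer margins \citep{agnz,nkb,wm}. These results need no random reference, but the stability is an input to the bound. Here it is deduced from the norms of the updates.

Several tools are borrowed. The unit gain of a typical direction underlies \citet{he} and the mean-field analysis of \citet{poole}. The sign symmetry in Lemma~\ref{lem:mart} is also used by \citet{hn}. Inequality \eqref{eq:shell} is a standard device from compressed sensing \citep{crt}. The proof of Lemma~\ref{lem:geometry}(b) uses the idea of \citet{kw} that random signs turn control on sparse vectors into control on arbitrary vectors.

\section{Further observations and open problems}\label{sec:open}

\paragraph{Other variances.}
If $M_i$ has entries of variance $2\nu_i^2/W$, then dividing layer $i$ by $\nu_i$ gives the same upper bounds with $\kappa_i=\sqrt{\nu_i^2+\|\Delta_i\|_\sigma^2}$ and radius $\nu_i\beta$. The number $\nu_i^2$ is the mean squared gain of $M_i$ times the mean squared slope of the ReLU.

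\paragraph{Training.}
Since $\ln\prod_{i<L}\kappa_i\le\frac12\sum_{i<L}\|\Delta_i\|_2^2$, weight decay toward the initialization controls the product at every depth, provided a group lasso constraint keeps the network admissible. Nothing here shows that unconstrained SGD remains admissible. When does it?

\paragraph{The radius.}
Up to logarithms, the largest valid radius lies between $\sqrt W/L^6$ and $\sqrt{LW}$. What is the correct power of $L$?

\paragraph{Other architectures.}
The proof uses the homogeneity of the ReLU and the independence of the rows. Is there an analogue for smooth nonlinearities, or for convolutional layers?

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et al.(2019)]{als} Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Arora et al.(2018)]{agnz} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
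\bibitem[Bartlett et al.(2017)]{bft} P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017. arXiv:1706.08498.
\bibitem[Cand\`es et al.(2006)]{crt} E. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 2006.
\bibitem[Cao and Gu(2019)]{cg} Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[Chen et al.(2021)]{cczg} Z. Chen, Y. Cao, D. Zou, and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021.
\bibitem[Cho and Saul(2009)]{cs} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Daniely and Granot(2019)]{dg} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
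\bibitem[Dirksen et al.(2025)]{dirksen} S. Dirksen, P. Finke, P. Geuchen, D. St\"oger, and F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695, 2025.
\bibitem[Geuchen et al.(2023)]{geuchen} P. Geuchen, D. St\"oger, T. Telaar, and F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.
\bibitem[Golowich et al.(2018)]{grs} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Hanin and Nica(2020)]{hn} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 2020.
\bibitem[He et al.(2015)]{he} K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
\bibitem[Krahmer and Ward(2011)]{kw} F. Krahmer and R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.}, 2011.
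\bibitem[Li et al.(2025)]{llgy} Y. Li, Y. Lei, Z.-C. Guo, and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. \emph{NeurIPS}, 2025. arXiv:2510.02779.
\bibitem[Magen and Shamir(2023)]{ms} R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.
\bibitem[Nagarajan and Kolter(2019a)]{nka} V. Nagarajan and J. Z. Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672, 2019.
\bibitem[Nagarajan and Kolter(2019b)]{nkb} V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. \emph{ICLR}, 2019.
\bibitem[Neyshabur et al.(2018)]{nbs} B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
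\bibitem[Pisier(1981)]{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--1981.
\bibitem[Poole et al.(2016)]{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Shamir(2026)]{shamir} O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wei and Ma(2020)]{wm} C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.
\bibitem[Zhang(2002)]{zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2002.
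\end{thebibliography}

\appendix
\section{Proofs}

Standard facts about nets, Gaussian matrices, and concentration are used freely; see \citet{vershynin}. The constants $c$ and $C$ do not depend on $C_0$. Write $H:=L-1$. For a vector $v$, let $v^\circ:=v/\|v\|_2$, with $0^\circ:=e_1$.

\subsection{Codes, gates, and probes}

Until the end of Section~\ref{app:seminorm}, fix a subspace $V\subseteq\R^d$ with $1\le\dim V\le W/\lambda^3$. Set
\[
m:=\frac W\lambda,\quad q:=\frac W{\lambda^2},\quad p:=\frac W{\lambda^3},\quad
\zeta:=\frac2{\lambda^{9/2}},\quad \eps_0:=\frac1{200\lambda^3},\quad \tau:=\frac1{20\lambda^2\sqrt W}.
\]
Since $C_0$ is large,
\begin{equation}\label{eq:params}
\sqrt2L\cdot8\sqrt\lambda\cdot\zeta\le\eps_0,\qquad 3L\eps_0\le1,\qquad (5\eps_0/\tau)^2=q/4.
\end{equation}

Three finite sets will be used. The first is
\[
\cW:=\{w\in(2\beta/p)\mathbb Z^W:\|w\|_1\le2\beta\}.
\]
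Its elements have at most $p$ nonzero coordinates, and $|\cW|\le(2W+1)^p\le W^{2p}$. If $\|w\|_1\le2\beta$, then rounding each coordinate toward zero gives $[w]\in\cW$ with
\begin{equation}\label{eq:round}
\|[w]\|_2\le\|w\|_2,\qquad \|w-[w]\|_2\le\sqrt{(2\beta/p)\cdot2\beta}=\zeta.
\end{equation}
The second is a $\zeta$-net $\cX$ of the unit sphere of $V$, with $|\cX|\le(3/\zeta)^p\le W^{2p}$. The third is a union $\cY$ of $\frac12$-nets of the unit spheres of all coordinate subspaces of $\R^W$ of dimension $\lfloor m\rfloor$, with $|\cY|\le(5W)^m\le W^{2m}$.

\begin{itemize}
\item A \emph{forward code} is a tuple $(\tilde h_0,\tilde w_1,\dots,\tilde w_H)\in\cX\times\cW^H$. It defines
\[
\tilde z_j:=M_j\tilde h_{j-1}+\|\tilde h_{j-1}\|_2\tilde w_j,\qquad
\tilde h_j:=\sigma(\tilde z_j),\qquad
P_j:=\operatorname{diag}\1[M_j\tilde h_{j-1}^\circ>0].
\]
There are at most $W^{2pL}=e^{2q/C_0}$ forward codes.

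\item A \emph{gate code} is a forward code together with coordinate sets $S_1,\dots,S_H$, each of size at most $q$. It defines $D=(D_1,\dots,D_H)$, where $D_j$ is obtained from $P_j$ by flipping the diagonal entries in $S_j$. Let $\cD$ be the family of all such sequences. There are at most $W^{4qL}=e^{4m/C_0}$ gate codes.

\item A \emph{probe code} is a gate code together with a layer $0\le i\le H$, a vector $u_i$, and injections $w_{i+1},\dots,w_H\in\cW$. Here $u_i\in\cX\cup\{0\}$ if $i=0$, and $u_i\in\cY\cup\{0\}$ otherwise. Put $\alpha:=1-\|u_i\|_2^2\in\{0,1\}$ and $\rho_i:=1$. The \emph{probe} is the sequence defined for $j>i$ by
\[
u_j:=D_j(M_ju_{j-1}+\rho_{j-1}w_j),\qquad \rho_j:=\sqrt{\alpha+\|u_j\|_2^2}.
\]
There are at most $e^{4m/C_0}L(W^{2m}+1)W^{2pL}\le W^{4m}=e^{4W/(C_0L)}$ probe codes.
\end{itemize}

The codes themselves are deterministic. For a fixed code, every object with index $j$ is a function of $M_1,\dots,M_j$.

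\subsection{Properties of the initialization}

\begin{lemma}\label{lem:mart}
For each $j\le H$, let unit vectors $v_j,v_j'$ and a weight $a_j\in[0,1]$ be functions of $M_1,\dots,M_{j-1}$. Put $Y_j:=\sum_l\1[(M_jv_j)_l>0](M_jv_j')_l^2$. With probability at least $1-2L^2e^{-cW/L}$, every interval $I\subseteq\{1,\dots,H\}$ satisfies
\[
\Big|\sum_{j\in I}a_j(Y_j-1)\Big|\le\frac18\sqrt{\frac{|I|}L}.
\]
\end{lemma}
\begin{proof}
Condition on $M_1,\dots,M_{j-1}$. Negating a row of $M_j$ preserves its distribution and its squared term in $Y_j$, and almost surely flips its indicator. The indicator is therefore a fair coin independent of the square. Thus $Y_j$ is an average of $W$ independent copies of $2\theta g^2$, where $\theta\in\{0,1\}$ is a fair coin and $g$ is an independent standard Gaussian. This variable has mean one and is subexponential. Iterated conditioning gives
\[
\E\exp\Big(t\sum_{j\in I}a_j(Y_j-1)\Big)\le e^{C|I|t^2/W}\qquad(|t|\le W/8),
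\]
with $C\ge1$. Apply Markov's inequality at $t=\pm W/(16C\sqrt{|I|L})$, and sum over the intervals.
\end{proof}

\begin{lemma}\label{lem:event}
The following event $\cE_V$ has probability at least $1-e^{-p}$.
\begin{enumerate}
\item[(E1)] Every probe satisfies, for $i\le l\le j\le H$,
\[
\tfrac12\rho_l^2\le\rho_j^2\le2\rho_l^2\prod_{t=l+1}^j(1+\|w_t\|_2^2).
\]
\item[(E2)] For every forward code and every $j$, at most $q/4$ coordinates of $M_j\tilde h_{j-1}^\circ$ lie in $[-\tau,\tau]$.
\item[(E3)] The restriction of $M_1$ to $V$, and each of $M_2,\dots,M_H$, has operator norm at most $4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a probe code. For $j>i$, let $T_j:=S_j\cup\operatorname{supp}(w_j)$, a deterministic set of size at most $2q$. Define
\[
Y_j:=\|P_jM_ju_{j-1}^\circ\|_2^2,\qquad \chi_j:=\|(M_ju_{j-1}^\circ)_{T_j}\|_2.
\]
Let $a_j:=\|u_{j-1}\|_2^2/\rho_{j-1}^2$ if $\alpha=1$, and $a_j:=1$ if $\alpha=0$. Then $\rho_j^2=\Gamma_j\rho_{j-1}^2$, where
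\[
\Gamma_j:=1-a_j+\|D_j(\sqrt{a_j}M_ju_{j-1}^\circ+w_j)\|_2^2.
\]
Outside $T_j$, the gates $D_j$ and $P_j$ agree and $w_j$ vanishes. Hence, with $a_j':=a_j/(1+\|w_j\|_2^2)$,
\begin{align}
\Gamma_j&\ge1+a_j(Y_j-1)-\chi_j^2,\label{eq:low}\\
\Gamma_j&\le1+a_j(Y_j-1)+(\chi_j+\|w_j\|_2)^2
\le(1+\|w_j\|_2^2)\big(1+a_j'(Y_j-1)+\chi_j+\chi_j^2\big).\label{eq:up}
\end{align}

Apply Lemma~\ref{lem:mart} to both sequences of weights, $a_j$ and $a_j'$. In addition, $\frac W2\sum_j\chi_j^2$ is chi-squared with at most $2qL$ degrees of freedom. Its exponential moment at $1/4$ gives
\[
\Pr\Big[\sum_j\chi_j^2>\frac1{64L}\Big]\le2^{qL}e^{-W/(512L)}\le e^{-cW/L}.
\]
Outside these failure events, $\sum_j\chi_j\le1/8$ by Cauchy--Schwarz. The product of the last factors in \eqref{eq:up} over any interval is then at most $\exp(\frac18+\frac18+\frac1{64})\le2$.

For the lower bound, put $\omega_j:=a_j(Y_j-1)-\chi_j^2$. The intervals of length one give $|\omega_j|\le1/(4\sqrt L)$, so $\ln(1+\omega_j)\ge\omega_j-\omega_j^2$. By \eqref{eq:low}, the product of the $\Gamma_j$ over any interval is at least $\exp(-\frac18-\frac1{64}-\frac1{16})\ge\frac12$. Summing over probe codes, (E1) fails with probability at most
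\[
5L^2\exp\Big(\frac{4W}{C_0L}-\frac{cW}L\Big)\le\frac{e^{-p}}3,
\]
since $C_0$ is large and $W\ge\lambda^3$.

For (E2), fix a forward code and a layer, and condition on the earlier layers. The coordinates independently fall in $[-\tau,\tau]$ with probability at most $\tau\sqrt W$ each, so their count has mean at most $q/20$. It exceeds $q/4$ with probability at most $e^{(e-1)q/20-q/4}\le e^{-q/8}$. The total failure probability is at most $Le^{2q/C_0-q/8}\le e^{-p}/3$.

Lastly, a Gaussian matrix with $W$ rows, at most $W$ columns, and entries of variance $2/W$ has norm above $\sqrt2(2+t)$ with probability at most $e^{-t^2W/2}$. Taking $t=0.8$ shows that (E3) fails with probability at most $e^{-p}/3$.
\end{proof}

Assume $\cE_V$ from here to the end of Section~\ref{app:seminorm}. Because the event covers all codes at once, codes may now be chosen with knowledge of the matrices. For $D\in\cD$ and $0\le i\le j\le H$, define
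\[
J^D_{i,j}:=D_jM_j\cdots D_{i+1}M_{i+1}D_i,\qquad\text{where }D_0:=I\text{ and }J^D_{i,i}:=D_i.
\]

\begin{lemma}\label{lem:frozen}
The bound $\|J^D_{i,j}\xi\|_2\le3\|\xi\|_2$ holds if $i=0$ and $\xi\in V$, and also if $i\ge1$ and $\xi$ has at most $m$ nonzero coordinates. For $i\ge1$ and arbitrary $\xi\in\R^W$,
\begin{equation}\label{eq:shell}
\|J^D_{i,j}\xi\|_2\le3\|\xi\|_2+\frac{5\|\xi\|_1}{\sqrt m}\le8\sqrt\lambda\,\|\xi\|_2.
\end{equation}
\end{lemma}
\begin{proof}
By (E1) with zero injections, $D_jM_j\cdots D_{i+1}M_{i+1}$ maps every point of the relevant net to a vector of norm at most $\sqrt2$. Its norm on each of the corresponding subspaces is thus at most $2\sqrt2\le3$. The factor $D_i$ increases neither norms nor supports, which proves the first claim.

For \eqref{eq:shell}, sort the coordinates of $\xi$ by decreasing magnitude and cut them into blocks of length $\lfloor m\rfloor$. The $l_2$ norm of each block after the first is at most the $l_1$ norm of the preceding block divided by $\sqrt{\lfloor m\rfloor}$. Apply the first claim to each block and sum. The last inequality uses $\|\xi\|_1\le\sqrt W\|\xi\|_2$.
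\end{proof}

\subsection{The gates of admissible networks}

\begin{lemma}\label{lem:gates}
Let $\cA$ be admissible, let $x\in V\setminus\{0\}$, and put $z_j:=A_jh_{j-1}(x)$. Then the gate sequence $(\operatorname{diag}\1[z_j>0])_{j\le H}$ belongs to $\cD$.
\end{lemma}
\begin{proof}
First note that every forward trajectory $(\tilde h_j)$ is a probe with $i=0$ and $\alpha=0$, because $\tilde h_j=D_j\tilde z_j$ for a gate $D_j$ which agrees with $P_j$ outside $\operatorname{supp}(\tilde w_j)$. By (E1),
\begin{equation}\label{eq:mono}
0<\|\tilde h_l\|_2\le\sqrt2\|\tilde h_j\|_2\qquad(l\le j).
\end{equation}

By homogeneity, assume $\|x\|_2=1$, and write $h_j$ for $h_j(x)$. A forward code will be built one layer at a time so that
\begin{equation}\label{eq:track}
\|h_j-\tilde h_j\|_2\le\eps_0\|\tilde h_j\|_2.
\end{equation}
Partial codes are understood to be completed with zero vectors and empty sets. Choose $\tilde h_0\in\cX$ so that $r_0:=x-\tilde h_0\in V$ has norm at most $\zeta$. This gives \eqref{eq:track} for $j=0$.

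Suppose the construction has reached layer $j-1$. By \eqref{eq:l1} and \eqref{eq:track}, the vector $\Delta_jh_{j-1}/\|\tilde h_{j-1}\|_2$ has $l_1$ norm at most $2\beta$. Let $\tilde w_j$ be its rounding, and put $r_j:=\Delta_jh_{j-1}-\|\tilde h_{j-1}\|_2\tilde w_j$. Then $\|r_j\|_2\le\zeta\|\tilde h_{j-1}\|_2$, and by (E3),
\[
z_j-\tilde z_j=M_j(h_{j-1}-\tilde h_{j-1})+r_j,\qquad \|z_j-\tilde z_j\|_2\le5\eps_0\|\tilde h_{j-1}\|_2.
\]
Call a coordinate $l$ \emph{exceptional} if at least one of the following holds:
\[
(\tilde w_j)_l\ne0,\qquad |(M_j\tilde h_{j-1}^\circ)_l|\le\tau,\qquad |(z_j-\tilde z_j)_l|>\tau\|\tilde h_{j-1}\|_2.
\]
By (E2) and \eqref{eq:params}, there are at most $p+q/4+q/4\le q$ exceptional coordinates. At every other coordinate, $z_j$, $\tilde z_j$, and $M_j\tilde h_{j-1}$ have the same nonzero sign.

It follows that $h_j-\tilde h_j=E_j(z_j-\tilde z_j)$ for a diagonal matrix $E_j$ with entries in $[0,1]$ which agrees with $P_j$ outside the exceptional coordinates. Unrolling this recursion, with $E_0:=I$, gives
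\[
h_j-\tilde h_j=\sum_{l=0}^jE_jM_j\cdots E_{l+1}M_{l+1}E_l\,r_l.
\]
For $l\geq1$, the matrix $E_l$ is a convex combination of gates that differ from $P_l$ in at most $q$ places. The matrix multiplying each $r_l$ is therefore a convex combination of matrices $J^D_{l,j}$ with $D\in\cD$. By Lemma~\ref{lem:frozen} and \eqref{eq:mono}, each term has norm at most $8\sqrt\lambda\cdot\sqrt2\zeta\|\tilde h_j\|_2$. There are at most $L$ terms, so \eqref{eq:params} gives \eqref{eq:track} at layer $j$.

This completes the construction. In every layer, the true gate differs from $P_j$ only at exceptional coordinates, so the true gate sequence belongs to $\cD$.
\end{proof}

\subsection{Growth across layers and proof of Theorem~\ref{thm:lip}}

Define the seminorms
\[
|\xi|_i:=\max_{D\in\cD}\ \max_{i\le j\le H}\|J^D_{i,j}\xi\|_2,
\]
on $V$ when $i=0$ and on $\R^W$ when $1\le i\le H$. They involve only the initialization. The next lemma shows that they also control the updated layers.

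\begin{lemma}\label{lem:growth}
For every admissible $\cA$, every $D\in\cD$, and all $0\le i\le j\le H$,
\[
\|D_jA_j\cdots D_{i+1}A_{i+1}D_i\xi\|_2\le200\,|\xi|_i\prod_{t=i+1}^j\kappa_t.
\]
\end{lemma}
\begin{proof}
If $|\xi|_i=0$, then $D_i\xi=0$ and there is nothing to prove. Assume $|\xi|_i=1$. Let $v_i:=D_i\xi$ and $v_t:=D_tA_tv_{t-1}$ for $t>i$, so that
\begin{equation}\label{eq:duhamel}
v_t=J^D_{i,t}\xi+\sum_{l=i+1}^tJ^D_{l,t}\Delta_lv_{l-1}.
\end{equation}
Consider the probe with gates $D$ which starts from $u_i=0$ and has injections $w_t:=[\Delta_tv_{t-1}/\rho_{t-1}]$. It satisfies
\[
u_t=\sum_{l=i+1}^tJ^D_{l,t}\rho_{l-1}w_l,\qquad \rho_t^2=1+\|u_t\|_2^2.
\]
The first claim is that the injections are well defined, and that
\begin{equation}\label{eq:mu}
\mu_t:=\frac{\|v_t\|_2}{\rho_t}\le\min\Big\{2,\ 1+\eps_0+\frac1{\rho_t}\Big\}.
\end{equation}
This holds at $t=i$. If it holds before $t$, then \eqref{eq:l1} shows that $w_{i+1},\dots,w_t$ are roundings of vectors of $l_1$ norm at most $2\beta$. By \eqref{eq:duhamel}, \eqref{eq:round}, \eqref{eq:shell}, the lower bound in (E1), and \eqref{eq:params},
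\[
\|v_t-J^D_{i,t}\xi-u_t\|_2\le8\sqrt\lambda\,\zeta\sum_{l=i+1}^t\rho_{l-1}\le\eps_0\rho_t.
\]
Thus $\|v_t\|_2\le1+\|u_t\|_2+\eps_0\rho_t$. Since $1+\|u_t\|_2\le\min\{\sqrt2\rho_t,1+\rho_t\}$, this proves \eqref{eq:mu}.

Next, $\|w_t\|_2\le\|\Delta_t\|_\sigma\mu_{t-1}$, so
\[
1+\|w_t\|_2^2\le\kappa_t^2\big(1+(1-\kappa_t^{-2})(\mu_{t-1}^2-1)\big).
\]
By \eqref{eq:mu}, $\mu_{t-1}^2-1\le3\min\{1,\eps_0+1/\rho_{t-1}\}$. Also $1-\kappa_t^{-2}\le\min\{1,2(1-\kappa_t^{-1})\}$. Therefore
\begin{equation}\label{eq:factor}
1+\|w_t\|_2^2\le\kappa_t^2\min\Bigg\{4,\ \exp\Big(3\eps_0+\frac{6(1-\kappa_t^{-1})}{\rho_{t-1}}\Big)\Bigg\}.
\end{equation}

It remains to show that these excess factors do not accumulate. Put $K_t:=\prod_{l=i+1}^t\kappa_l$. Let $l$ be the last index in $\{i,\dots,j\}$ with $\rho_l\le K_l$, which exists because $\rho_i=K_i=1$. For $l+2\le t\le j$,
\[
\frac{1-\kappa_t^{-1}}{\rho_{t-1}}\le\frac1{K_{t-1}}-\frac1{K_t},
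\]
and these differences sum to at most one. Apply (E1) between $l$ and $j$, using the first bound in \eqref{eq:factor} at $t=l+1$ and the second at all later $t$. The result is
\[
\rho_j^2\le2\cdot4\cdot e^{3L\eps_0+6}K_j^2\le8e^7K_j^2,
\]
which also holds if $l=j$. Finally, $\|v_j\|_2\le2\rho_j\le200K_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $x\ne x'$. Along the segment from $x'$ to $x$, each $h_j$ is continuous and piecewise affine. Away from finitely many points, the input is nonzero and the gates $D$ are locally constant. There $D\in\cD$ by Lemma~\ref{lem:gates}, and the derivative of $h_j$ is $D_jA_j\cdots D_1A_1(x-x')$. Lemma~\ref{lem:frozen} gives $|x-x'|_0\le3\|x-x'\|_2$, so Lemma~\ref{lem:growth} and integration give
\begin{equation}\label{eq:hidden}
\|h_j(x)-h_j(x')\|_2\le600\Big(\prod_{t\le j}\kappa_t\Big)\|x-x'\|_2.
\end{equation}
Take $j=H$ and apply $A_L$.
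\end{proof}

\subsection{Proof of the seminorm bounds (Lemma~\ref{lem:geometry})}\label{app:seminorm}

\begin{proof}
If $x=0$, take the zero seminorms. Otherwise, let $V$ be the span of $x$, and use the seminorms defined above on the event $\cE_V$. Part (c) is \eqref{eq:hidden} with $x'=0$.

For (a), move layer $i$ along the segment from $A_i'$ to $A_i$. All networks on this segment are admissible. Their output at $x$ is continuous and piecewise affine, with derivative
\[
A_LD_HA_H\cdots D_{i+1}A_{i+1}D_i(A_i-A_i')h_{i-1}(x),
\]
where $D\in\cD$ by Lemma~\ref{lem:gates}. Apply Lemma~\ref{lem:growth} and integrate.

For (b), assume $\sum_\nu c_\nu^2=1$. By Jensen's inequality, the second moment with random signs is at most $\pi/2$ times the second moment with standard Gaussians in their place. The Gaussian sum is distributed as $a\odot g$, where $g$ is standard Gaussian in $\R^W$, $a$ is a unit vector, and $\odot$ is the coordinate-wise product. Split $a=a'+a''$, where $a'$ retains the coordinates of magnitude above $m^{-1/2}$. There are at most $m$ of these, so Lemma~\ref{lem:frozen} gives $\E|a'\odot g|_i^2\le3^2$.

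Now fix one matrix $J=J^D_{i,j}$. Its columns have norm at most $3$, so $\E\|J(a''\odot g)\|_2\le3$. Every unit vector $v$ has $\|a''\odot v\|_2\le m^{-1/2}$ and $\|a''\odot v\|_1\le1$. By \eqref{eq:shell}, the function $g\mapsto\|J(a''\odot g)\|_2$ is therefore $(8/\sqrt m)$-Lipschitz. There are at most $Le^{4m/C_0}\le e^m$ choices of $J$. Gaussian concentration and a union bound give, for $t\ge0$,
\[
\Pr\Big[|a''\odot g|_i>3+\sqrt{128(1+t)}\Big]\le e^me^{-m(1+t)}\le e^{-t}.
\]
Hence $(\E|a''\odot g|_i^2)^{1/2}\le3+16$. Part (b) follows because $\sqrt{\pi/2}\,(3+19)\le30$.
\end{proof}

\subsection{Proof of the covering bound (Theorem~\ref{thm:cover})}

The next lemma adapts the matrix covering argument of \citet[Lemma 3.2]{bft} to seminorms that vary with the example.

\begin{lemma}\label{lem:maurey}
Let $|\cdot|_{(1)},\dots,|\cdot|_{(n)}$ be seminorms on $\R^{d'}$ satisfying the inequality in Lemma~\ref{lem:geometry}(b). For $\Xi\in\R^{d'\times n}$, put $|\Xi|^2:=\sum_t|\Xi e_t|_{(t)}^2$. Let $Z\in\R^{d''\times n}$. Every nonempty subset $U$ of $\{\Delta Z:\|\Delta^\top\|_{2,1}\le b\}$ satisfies
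\[
\ln\cN(U,\eps,|\cdot|)\le\frac{Cb^2\|Z\|_2^2}{\eps^2}\ln(2d'd'').
\]
\end{lemma}
\begin{proof}
Put $a:=b\|Z\|_2$, which may be assumed positive. Define \emph{atoms} $\pm a\,e_jZ_{l,:}/\|Z_{l,:}\|_2$, where $j\le d'$ and $Z_{l,:}$ ranges over the nonzero rows of $Z$. Cauchy--Schwarz gives $\sum_{j,l}|\Delta_{jl}|\|Z_{l,:}\|_2\le a$, so $U$ lies in the convex hull of the atoms. Each atom has seminorm at most $30a$. If $\eps\ge60a$, a single point therefore covers $U$.

Otherwise, let $N:=\lceil(120a/\eps)^2\rceil\le Ca^2/\eps^2$. Given $\Xi\in U$, draw iid atoms $\Theta_1,\dots,\Theta_N$ with mean $\Xi$. Every column of an atom is a multiple of a coordinate vector. Symmetrization, followed by the hypothesis applied to each column, gives
\[
\E\Big|\Xi-\frac1N\sum_\nu\Theta_\nu\Big|^2
\le\frac4{N^2}\E\Big|\sum_\nu\varepsilon_\nu\Theta_\nu\Big|^2
\le\frac{4\cdot30^2}{N^2}\sum_\nu\E\|\Theta_\nu\|_2^2
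=\frac{(60a)^2}N\le\frac{\eps^2}4.
\]
Thus balls of radius $\eps/2$ around the at most $(2d'd'')^N$ averages of $N$ atoms cover $U$. Select a point of $U$ from each ball that meets it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
With the stated probability, Lemma~\ref{lem:geometry} holds at all $n$ inputs. Let $\cB_i$ be the set of matrices allowed in layer $i$, and put
\[
S:=\sum_{i=1}^L(b_i/g_i)^{2/3},\qquad \theta_i:=\frac{(b_i/g_i)^{2/3}}S,\qquad \eps_i:=\frac{\theta_i\eps}{200\prod_{j>i}g_j}.
\]
Build a tree of networks as follows. Given $\widehat A_1\in\cB_1,\dots,\widehat A_{i-1}\in\cB_{i-1}$, let the columns of $Z$ be the resulting inputs to layer $i$. By Lemma~\ref{lem:geometry}(c), $\|Z\|_2\le600\|X\|_2\prod_{j<i}g_j$. Apply Lemma~\ref{lem:maurey} to $\{(A_i-M_i)Z:A_i\in\cB_i\}$ at scale $\eps_i$. In column $t$, use the seminorm $|\cdot|_i$ belonging to $x_t$ if $i<L$, and the $l_2$ norm if $i=L$. Take one child $\widehat A_i\in\cB_i$ for each cover element. The logarithm of the number of leaves is at most
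\[
\frac{C\|X\|_2^2\ln(dkW)}{\eps^2}\Big(\prod_jg_j^2\Big)\sum_i\frac{b_i^2}{g_i^2\theta_i^2},
\]
and the last sum equals $S^3$.

Given $\cA$ in the class, descend the tree, choosing at level $i$ a child with $|(A_i-\widehat A_i)Z|\le\eps_i$. The networks $\cA^{(i)}:=(\widehat A_1,\dots,\widehat A_i,A_{i+1},\dots,A_L)$ all belong to the class. By Lemma~\ref{lem:geometry}(a), or directly when $i=L$, the output matrices of $\cA^{(i-1)}$ and $\cA^{(i)}$ are within $\theta_i\eps$ in $l_2$ norm. Since $\sum_i\theta_i=1$, the leaves form an $\eps$-cover.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The explicit form of the bound is
\begin{equation}\label{eq:explicit}
\begin{aligned}
\Pr\Big[\arg\max_jF_\cA(x)_j\ne y\Big]\le{}&\hR_\gamma(F_\cA)+\frac{C\|X\|_2\bar R_\cA}{\gamma n}\ln(n)\sqrt{\ln(dkW)}\\
&+C\sqrt{\frac{L\ln W+\ln(k/\delta)+\ln\big(2+\big|\ln(\|A_L\|_\sigma/\gamma)\big|\big)}n}.
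\end{aligned}
\end{equation}

\begin{proof}
Replacing $A_L$ by $A_L/\gamma$ reduces the claim to $\gamma=1$. Consider the classes of Theorem~\ref{thm:cover} whose parameters lie on the following grid:
\begin{align*}
g_i&\in\{e^{j/L}:0\le j\le\lceil L\ln W\rceil\},& b_i&\in\{j\beta/W^2:1\le j\le W^2\}\qquad(i<L),\\
g_L&=2^a\text{ with }a\in\mathbb Z,& b_L&\in\{jg_L:1\le j\le k\}.
\end{align*}
For each $a$ there are at most $kW^{3L}$ classes. Condition on the references, which fixes the classes, and apply Lemma~\ref{lem:margin} to each one with failure probability $\delta/(10kW^{3L}(1+|a|)^2)$. These probabilities sum to less than $\delta/2$. Conditioning instead on the sample, Theorem~\ref{thm:cover} fails with probability at most $ne^{-W/\lambda^3}\le\delta/4$. With probability at least $1-\delta$, all these conclusions hold together.

Given an admissible $\cA$, round its parameters up to the grid. This is possible because $\kappa_i\le W$ for $i<L$, and $\kappa_L\le\|A_L^\top\|_{2,1}\le k\kappa_L$. The rounded values satisfy
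\[
\prod_ig_i\le2e\prod_i\kappa_i,\qquad b_i\le\|\Delta_i^\top\|_{2,1}+L^{-3/2}\quad(i<L),\qquad b_L\le3\|A_L^\top\|_{2,1}.
\]
Let $S_\cA$ denote the sum in \eqref{eq:R}. Its last term is at least one, so $\sum_i(b_i/g_i)^{2/3}\le1+3S_\cA\le4S_\cA$. Lemma~\ref{lem:margin} thus applies with $Q=C\|X\|_2\bar R_\cA\sqrt{\ln(dkW)}$, which gives \eqref{eq:explicit}.
\end{proof}

\subsection{Proofs of the lower bounds}

Here $\kappa_j=\sqrt{1+s_j^2}$. Write $G_j:=\prod_{l\le j}\kappa_l$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Write $h_j$ for $h_j(x)$. Recursively choose $\Delta_j:=s_je_l(h_{j-1}^\circ)^\top$, where $l$ indexes a largest coordinate of $M_jh_{j-1}^\circ$. Put $Y_j:=\|\sigma(M_jh_{j-1}^\circ)\|_2^2$, and apply Lemma~\ref{lem:mart} with weights $1$ and with weights $\kappa_j^{-2}$. The total failure probability is at most $e^{-W/\lambda^3}$.

The first application gives $Y_j>0$, so the chosen coordinate is positive. Therefore
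\[
\frac{\|h_j\|_2^2}{\|h_{j-1}\|_2^2}\ge Y_j+s_j^2=\kappa_j^2\big(1+\kappa_j^{-2}(Y_j-1)\big).
\]
The second application, together with $\ln(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le\frac12$, gives $\|h_H\|_2^2\ge e^{-1/8-1/64}G^2\ge G^2/2$. Take $A_L:=e_1(h_H^\circ)^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The points will lie near a common anchor. The label is carried by a small component orthogonal to the anchor, which each layer amplifies by nearly $\kappa_j$.

\emph{Construction.} Index the input coordinates by $0,\dots,N+1$, and set
\[
\eta:=\frac1{20L},\qquad \phi:=\frac\eta{\sqrt N},\qquad x_t:=e_0+\eta e_t\quad(1\le t\le N).
\]
Let $T$ be the set of indices with label $1$. Define orthonormal pairs $(o_j,v_j)$, starting from
\[
o_0:=e_0,\qquad v_0:=\frac1{\sqrt N}\Big(\sum_{t\in T}e_t+\sqrt{N-|T|}\,e_{N+1}\Big).
\]
For $j\ge1$, put
\[
\Delta_j:=s_je_1v_{j-1}^\top,\qquad o_j:=\sigma(M_jo_{j-1})^\circ,\qquad \psi_j:=\1[M_jo_{j-1}>0]\odot M_jv_{j-1}.
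\]
Let $v_j$ be the normalized projection of $\psi_j+s_je_1$ onto $o_j^\perp$, or any unit vector in $o_j^\perp$ if the projection vanishes. For a fixed $t$, write
\[
h_j:=h_j(x_t),\qquad f_j:=\langle v_j,h_j\rangle,\qquad r_j:=\|h_j-o_j\|_2.
\]
Then $f_0=\phi\1[t\in T]$ and $r_0=\eta$.

\emph{Concentration.} Let $\eps:=c_1\phi/L$, where $c_1$ is a small absolute constant. Condition on $M_1,\dots,M_{j-1}$, and abbreviate $(o,v,h):=(o_{j-1},v_{j-1},h_{j-1})$. Suppose $r_{j-1}\le1/2$. The angle $\theta$ between $o$ and $h$ is then acute with $\sin\theta\le r_{j-1}$, so $\theta/\pi\le r_{j-1}/2$. Each of the following quantities is an average of $W$ iid variables of bounded subexponential norm:
\[
\begin{array}{ll}
\|\sigma(M_jo)\|_2^2\ \text{ and }\ \|\psi_j\|_2^2,&\text{with mean }1;\\[2pt]
\langle\psi_j,\sigma(M_jo)\rangle,&\text{with mean }0;\\[2pt]
\|\sigma(M_jh)-\sigma(M_jo)\|_2^2/r_{j-1}^2\quad(\text{if }r_{j-1}>0),&\text{with mean at most }1;\\[2pt]
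\langle\psi_j,\sigma(M_jh)\rangle,&\text{with mean }(1-\theta/\pi)f_{j-1}.
\end{array}
\]
The first two lines use the independence of $M_jo$ and $M_jv$. The third uses symmetry and the inequality $(\sigma(a)-\sigma(b))^2+(\sigma(-a)-\sigma(-b))^2\le(a-b)^2$. The fourth is an arc-cosine calculation of the kind in \citet{cs}. For standard Gaussian $g$, integration by parts in the direction $v\perp o$ gives
\[
2\E\big[\langle g,v\rangle\1[\langle g,o\rangle>0]\sigma(\langle g,h\rangle)\big]
=2\langle v,h\rangle\Pr[\langle g,o\rangle>0,\ \langle g,h\rangle>0]
=(1-\theta/\pi)\langle v,h\rangle.
\]

Except with probability $Ce^{-c\eps^2W}$, these quantities are within $\eps$ of their means, and the first coordinates of $M_jo$, $M_jv$, and $M_jh$ have magnitude at most $\eps$. Take a union bound over the at most $2^NNL$ choices of $(T,t,j)$. Since $W\ge CN^2L^5$ with $C$ large, the total failure probability is at most $e^{-N}$.

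\emph{One layer.} Suppose that $r_{j-1}\le1/2$ and $s_j|f_{j-1}|\le1$. The preceding estimates give, with errors measured in $l_2$ norm and absolute implied constants,
\[
o_j=\sigma(M_jo)+\mathcal O(\eps),\quad
v_j=\frac{\psi_j+s_je_1}{\kappa_j}+\mathcal O(\eps),\quad
h_j=\sigma(M_jh)+s_j\sigma(f_{j-1})e_1+\mathcal O(\eps).
\]
Taking inner products, and separating the first coordinate of $h_j-o_j$ from the others, yields an absolute constant $C_1$ such that
\begin{equation}\label{eq:rec}
\Bigg|f_j-\frac{(1-\theta/\pi)f_{j-1}+s_j^2\sigma(f_{j-1})}{\kappa_j}\Bigg|\le C_1\eps,
\qquad r_j\le\sqrt{r_{j-1}^2+s_j^2f_{j-1}^2}+C_1\eps.
\end{equation}

\emph{Iteration.} Choose $c_1$ so that $C_1L\eps\le\phi/20$. Note that $G\phi\le\eta$ and $\sum_{l\le j}s_l^2G_{l-1}^2=G_j^2-1$. Induction with \eqref{eq:rec} gives
\[
|f_j|\le G_j(f_0+C_1j\eps)\le2G_j\phi,\qquad
r_j\le\Big(\eta^2+\sum_{l\le j}s_l^2f_{l-1}^2\Big)^{1/2}+C_1j\eps\le3\eta.
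\]
These bounds also maintain the two hypotheses of the one-layer estimate. For $t\notin T$, they give $|f_H|\le G\phi/20$. For $t\in T$, \eqref{eq:rec} gives $f_j\ge(1-\frac32\eta)\kappa_jf_{j-1}-C_1\eps$ as long as $f_{j-1}\ge0$. By induction,
\[
f_j\ge G_j\big((1-\tfrac32\eta j)\phi-C_1j\eps\big)\ge\tfrac78G_j\phi.
\]

Finally, $\langle o_H,h_H\rangle\in[0.9,1.1]$ because $r_H\le3\eta$. Put $a:=v_H-\frac12G\phi\,o_H$. Then $\langle a,h_H\rangle\ge0.3G\phi$ for $t\in T$, and $\langle a,h_H\rangle\le-0.3G\phi$ otherwise. Let $A_L$ have rows $a^\top/2$ and $-a^\top/2$. Its spectral norm is $\|a\|_2/\sqrt2\in[1/2,1]$, and every margin is at least $0.3G\phi>G/(100L\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
For large $L$, the width condition of Theorem~\ref{thm:main} holds. Theorem~\ref{thm:lower}(b) also applies, with $N=2n=2L^2$ and all $s_i=0$. With probability tending to one, its conclusion holds and all $\|M_j\|_\sigma\le4$, since $d\le W$.

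Take the uniform distribution on the $N$ points, with every label equal to $1$. Given the sample, choose $A_L$ so that the initial hidden layers assign label $1$ to the sampled points and label $2$ to the others, with margins larger than $1/(150L^2)$. The test error is at least $1/2$.

Let $\Pi_j$ be the orthogonal projection onto the span of the $N$ inputs to layer $j$ in this network. Set $A_j:=M_j(I+L^{-1/2}\Pi_j)$ for $j<L$. By homogeneity, this multiplies all $N$ outputs by $(1+L^{-1/2})^{L-1}\ge e^{\sqrt L-2}$. The test error is unchanged, and $\hR_\gamma(F_\cA)=0$ for $\gamma:=e^{\sqrt L-2}/(150L^2)$.

Each hidden update has rank at most $N$ and spectral norm at most $4/\sqrt L$. Hence
\[
\|\Delta_j^\top\|_{2,1}\le\sqrt W\|\Delta_j\|_2\le4\sqrt{NW/L}\le6\sqrt{LW},\qquad \prod_{j<L}\kappa_j\le e^8.
\]
It follows that $\bar R_\cA\le CL^2\sqrt W\le CL^2e^{\sqrt L/2}$. Since $\|X\|_2\le2L$ and $L\ln W\le L^{3/2}$, the right side of \eqref{eq:explicit} tends to zero as $L\to\infty$, while the left side is at least $1/2$.
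\end{proof}

\end{document}
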